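# Quasimonotone Variational Inequalities with Differential Operators: Rigidity, a Critical Dimension and Minimum-Norm Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two classes of variational inequalities with differential operators, we determine when quasimonotonicity is more general than monotonicity. First, let $F$ be a divergence-form system of order $2k$ on an open subset of $\mathbb R^d$ with locally bounded Carathéodory coefficients, acting on test functions, or any local Lipschitz operator on $H^k_0$. Suppose that the convex feasible set satisfies a Slater condition in the supremum norm, as in obstacle problems. If $d\ge 2k$, then $F$ is quasimonotone on this set only if it is monotone there. No ellipticity is needed, and the statement fails for every $d<2k$. Second, consider elliptic operators with Lipschitz coefficients on a bounded domain, with $k\ge1$. Let the feasible set be cut out of $H_0^k$ by fixed closed convex constraints on $u,Du,\dots,D^ku$, each admitting the value zero. A quasimonotone, nonmonotone operator then exists exactly when the set is bounded and different from $\{0\}$. For solvable Lipschitz problems in the rigid cases, an inertial extragradient method converges strongly to the minimum-norm solution, without weak continuity or nonvanishing assumptions.

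## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set, and $F:H\to H$. We consider the variational inequality
$$\text{find } x^*\in C \text{ with } \langle Fx^*,y-x^*\rangle\ge0\quad\forall y\in C,\tag{1}$$
and its dual
$$\text{find } x^*\in C \text{ with } \langle Fy,y-x^*\rangle\ge0\quad\forall y\in C.\tag{2}$$
Write $S$ and $S_D$ for their solution sets. For continuous $F$ one has $S_D\subset S$. The sets coincide if $F$ is also monotone, but they can differ if $F$ is only quasimonotone.

Much work has gone into replacing monotonicity by quasimonotonicity. Existence in Banach spaces was studied by Hadjisavvas and Schaible [9]. Ye and He [17] gave a convergent projection method in finite dimensions, and Liu and Yang [13] proved weak convergence in Hilbert spaces; see also [16]. Our starting point is [1], where an inertial extragradient method is shown to converge strongly to the least-norm point of $S_D\neq\emptyset$. There $F$ is quasimonotone, Lipschitz, sequentially weakly continuous and nowhere zero on $C$.

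A principal reason for working in infinite dimensions is to treat obstacle, contact and plasticity problems, in which $F$ is a differential operator [12]. The usual examples of generalized monotone operators are of another kind. They multiply a monotone map by a positive functional of the whole unknown, as in [3, Example 2.1], and this generally destroys locality.

Quasimonotonicity is known to reduce to monotonicity in several situations. This happens for affine maps on the whole space [11], and when $F+f$ is quasimonotone for sufficiently many constant vectors $f$ [2, 8]. The closest results to ours concern separable problems. Debreu and Koopmans [6] showed that a quasiconvex sum of nonconstant functions of separate variables has at most one nonconvex term. Crouzeix and Hassouni [5] developed the corresponding theory for products of operators. These results do not settle the differential case: the load $f$ is fixed, and derivatives couple neighbouring points, so the operator is not a product.

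**Question.** For which variational inequalities with differential operators does the quasimonotone theory cover more than the monotone theory?

We give the following answers.

1. On feasible sets of obstacle type, every quasimonotone local operator of order $2k$ satisfying one of two mild regularity conditions is monotone, provided $d\ge2k$ (Theorems 3.1 and 3.2). This includes second-order systems in every dimension $d\ge2$, however degenerate they are.
2. The bound $d\ge2k$ is sharp. Below it there is even a counterexample given by a Neumann problem with a real-analytic elliptic integrand (Theorem 3.3).
3. For elliptic operators with Lipschitz coefficients on bounded domains, the same rigidity holds in all dimensions whenever $C$ contains a concentrating sequence. Completely continuous nonlocal terms are allowed (Theorem 3.4). For the pointwise constraints (11) with $C\ne\{0\}$, rigidity holds exactly when $C$ is unbounded (Theorem 3.5).

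Our proofs use a two-factor principle of the kind found in [5, 6], the vanishing capacity of points, and an adaptation of De Giorgi's averaging over slices [7]. The splitting in Theorem 3.4 is in the spirit of Brezis and Lieb [4].

Section 2 collects definitions and lemmas. Section 3 contains the main results and their consequence for the algorithm of [1]. Section 4 concludes.

## 2. Preliminaries

Throughout, $\Omega\subset\mathbb R^d$ is nonempty and open, and $k\ge0$ is an integer. Functions take values in $\mathbb R^m$, except that cutoff functions are scalar. We write $\mathcal D(U)=C_c^\infty(U;\mathbb R^m)$ and $\mathcal D=\mathcal D(\Omega)$, and put
$$Ju=(D^\alpha u)_{|\alpha|\le k},\qquad \|u\|=\|Ju\|_{L^2}.$$
The space $H_0^k$ is the closure of $\mathcal D$ in this norm. Brackets denote duality. Hilbert spaces are identified with their duals, so an element $Fu\in H_0^k$ is also regarded as the distribution $z\mapsto\langle Fu,z\rangle$.

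**Definition 2.1** ([10]). An operator $F$ on a convex set $C$ is called

1. *monotone* if $\langle Fv-Fu,v-u\rangle\ge0$ for all $u,v\in C$;
2. *pseudomonotone* if $\langle Fu,v-u\rangle\ge0$ implies $\langle Fv,v-u\rangle\ge0$ for all $u,v\in C$;
3. *quasimonotone* if $\langle Fu,v-u\rangle>0$ implies $\langle Fv,v-u\rangle\ge0$ for all $u,v\in C$.

The last two words have other meanings in the theory of partial differential equations, which we do not use. Set
$$p_F(u,v)=\langle Fv+Fu,v-u\rangle,\qquad q_F(u,v)=\langle Fv-Fu,v-u\rangle .$$
Monotonicity means $q_F\ge0$. Quasimonotonicity fails at $(u,v)$ precisely when $p_F-q_F>0>p_F+q_F$. It is therefore equivalent to
$$q_F\ge-|p_F|\quad\text{on }C\times C.\tag{3}$$
If $F$ is quasimonotone and $U(s,t)=U_0+sh+tz$ lies in $C$ for $(s,t)$ in a rectangle, then
$$(s,t)\mapsto\big(\langle FU(s,t),h\rangle,\ \langle FU(s,t),z\rangle\big)\tag{4}$$
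is quasimonotone on that rectangle.

**Definition 2.2.** Let $C$ be a convex subset of $\mathcal D$ or of $H^k_0$.

1. An operator $F$ on $C$ is *local* if, whenever $u,v\in C$ agree almost everywhere on an open set $U\subset\Omega$, the distributions $Fu$ and $Fv$ agree on $U$.
2. The set $C$ is *of obstacle type* if for each compact $K\subset\Omega$ there are $u_0\in C$ and $\varepsilon>0$ such that $u_0+w\in C$ for all $w\in\mathcal D$ supported in $K$ with $\|w\|_\infty<\varepsilon$.

Examples of sets of obstacle type are the whole space, the cone $u\ge0$, and the sets $\|u\|_{L^r}\le1$ for $1\le r\le\infty$. Another is $\{\underline u\le u\le\overline u\}$, provided some member stays locally uniformly away from both obstacles.

The first lemma is a quantitative form of the two-factor principle of [5, 6]. We include a proof.

**Lemma 2.1.** *Let $\phi:[0,1]\to\mathbb R$ be continuous with $\phi(1)<\phi(0)$. There is a constant $M$, depending only on $\phi$, with the following property. Let $I$ be an interval and $g:I\to\mathbb R$ continuous, and suppose that $(s,t)\mapsto(\phi(s),g(t))$ is quasimonotone on $[0,1]\times I$. Then $g$ is nondecreasing, and $r|g(0)|\le M$ whenever $[-r,r]\subset I$.*

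*Proof.* For the product map, both $p$ and $q$ are sums over the two factors. Exchanging $t$ and $t'$ reverses the sign of $p_g(t,t')$ and preserves $q_g(t,t')$. Hence (3) gives
$$|p_\phi(s,s')|=|p_g(t,t')|\ \Longrightarrow\ q_\phi(s,s')+q_g(t,t')\ge0.\tag{5}$$

Suppose that $a<b$ and $g(a)>g(b)$. Let $s_*<1$ be the last maximizer of $\phi$ on $[0,1]$, and let $t_*<b$ be the last maximizer of $g$ on $[a,b]$. Then $q_\phi(s_*,s)<0$ for $s\in(s_*,1]$ and $q_g(t_*,t)<0$ for $t\in(t_*,b]$.

If $|p_\phi(s_*,1)|\le|p_g(t_*,b)|$, the intermediate value theorem gives $t\in[t_*,b]$ with $|p_g(t_*,t)|=|p_\phi(s_*,1)|$. This contradicts (5). In the opposite case, exchange the roles of the factors. Thus $g$ is nondecreasing.

Put $P=|p_\phi(0,1)|$ and $Q=-q_\phi(0,1)$. By (3), $P\ge Q>0$. The bound is trivial if $g(0)=0$. Replacing $g(t)$ by $-g(-t)$ if necessary, assume $g(0)>0$.

Start from $t_0=0$. As long as $p_g(t_i,r)\ge P$, choose $t_{i+1}\in(t_i,r]$ with $p_g(t_i,t_{i+1})=P$. By (5), $q_g(t_i,t_{i+1})\ge Q$. Consequently
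$$g(t_{i+1})\ge(1+Q/P)\,g(t_i),\qquad t_{i+1}-t_i\le P/g(t_i).$$
Since $g$ is bounded on $[0,r]$, the construction stops at some $t_l$, and then $r-t_l\le P/g(t_l)$. Summing the geometric series gives $rg(0)\le P(1+P/Q)$. ∎

**Lemma 2.2.** *Let $d\ge2k$, $h\in\mathcal D$ and $x_0\in\Omega$. Then $h$ is a limit in $H^k_0$ of test functions that are supported in $\operatorname{supp}h$ and vanish near $x_0$.*

*Proof.* This fact is classical. Take a cutoff $\eta$ equal to $1$ near $0$, and put $h_j(x)=\eta(j(x-x_0))h(x)$. Since $d\ge 2k$, the sequence $h_j$ is bounded in $H_0^k$. It tends to zero in $L^2$, and hence weakly in $H_0^k$. Some convex combinations of the $h_j$ therefore tend to zero in norm. Subtract these from $h$. ∎

**Lemma 2.3.** *Let $C$ be a convex subset of a normed space $X$, let $F:C\to X^*$ be $L$-Lipschitz, and let $u,u+h\in C$. For each integer $N\ge1$ there is $y\in[u,u+h]$ such that*
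$$N^2q_F(y,y+\tilde h/N)\le q_F(u,u+h)+L\|\tilde h-h\|\,(\|\tilde h\|+\|h\|)\tag{6}$$
*whenever $y+\tilde h/N\in C$.*

*Proof.* With $y_i=u+ih/N$, we have $\sum_{i=0}^{N-1}q_F(y_i,y_{i+1})=q_F(u,u+h)/N$. So some $y=y_i$ satisfies $N^2q_F(y,y+h/N)\le q_F(u,u+h)$. Moreover, $q_F(y,y+\tilde h/N)-q_F(y,y+h/N)$ equals
$$\langle F(y+\tilde h/N)-F(y+h/N),\tilde h/N\rangle+\langle F(y+h/N)-Fy,(\tilde h-h)/N\rangle .$$
Apply the Lipschitz bound to both terms. ∎

**Lemma 2.4** (cf. [11]). *Suppose that for all $u,v\in C$ the function $g(t)=\langle F(u+t(v-u)),v-u\rangle$ on $[0,1]$ either vanishes identically, or is $C^1$ with $g'>0$ at each of its zeros. Then $F$ is pseudomonotone on $C$.*

*Proof.* If $g(0)\ge0>g(1)$, then $g'\le0$ at the last zero of $g$. ∎

**Lemma 2.5** ([15]). *Let $a_n\ge0$, $\beta_n\in(0,1)$, $\sum\beta_n=\infty$, and $a_{n+1}\le(1-\beta_n)a_n+\beta_nb_n$. Suppose that $\limsup_j b_{n_j}\le0$ along every subsequence for which $\liminf_j(a_{n_j+1}-a_{n_j})\ge0$. Then $a_n\to0$.*

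## 3. The Main Results

### 3.1. Local operators and the critical dimension

We first work on test functions, so that no growth restriction is needed. The operator $F:C\to\mathcal D'$ is required to satisfy just one of the following conditions.

**Condition 3.1.** There are $f\in\mathcal D'$ and a function $a(x,\xi)$ such that
$$\langle Fu,v\rangle=\int_\Omega a(x,Ju)\cdot Jv\,dx-\langle f,v\rangle .$$
Here $a$ is measurable in $x$, continuous in $\xi$, and bounded when $(x,\xi)$ ranges over a compact set.

**Condition 3.2.** The operator $F$ is local, and there is an integer $l$ with the following property. For each compact $K\subset\Omega$ and each $R>0$ there is $L$ such that
$$|\langle Fu-Fv,z\rangle|\le L\|u-v\|\,\|z\|$$
whenever $u,v\in C$ and $z\in\mathcal D$ are supported in $K$ and $\|u\|_{C^l},\|v\|_{C^l}\le R$.

Condition 3.2 asks for no formula for $F$. Integration by parts shows that it holds, with $l=3k$, for every smooth fully nonlinear operator $\Phi(x,u,\dots,D^{2k}u)$. Under either condition $F$ is local, and $\langle Fu,z\rangle$ is continuous when $u$ and $z$ range over a finite-dimensional space.

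**Theorem 3.1.** *Let $d\ge2k$, and let $C\subset\mathcal D$ be convex and of obstacle type. Assume Condition 3.1 or Condition 3.2. If $F$ is quasimonotone on $C$, then $F$ is monotone on $C$.*

*Proof.* Suppose that $q_F(u,v)<0$ for some $u,v\in C$. We first normalize the problem.

Choose an open set $\Omega'\Subset\Omega$ containing $\operatorname{supp}(v-u)$, and take $u_0$ from Definition 2.2 for $K=\overline{\Omega'}$. Replace $u,v$ by $(1-\delta)u+\delta u_0$ and $(1-\delta)v+\delta u_0$, with $\delta>0$ so small that $q_F(u,v)$ remains negative. By convexity there is $\varepsilon>0$ such that
$$y+w\in C\quad\text{for all }y\in[u,v],\ w\in\mathcal D(\Omega'),\ \|w\|_\infty<\varepsilon.\tag{7}$$
If $[u,v]$ is divided into equal pieces, then $q_F$ is negative on one of them. So we may assume $\|v-u\|_\infty<\varepsilon$.

Now replace $\Omega$ by $\Omega'$ and $F$ by $w\mapsto F(u+\varepsilon w)$. This preserves Conditions 3.1 and 3.2. We have reached the following situation: $F$ is quasimonotone on
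$$V=\{w\in\mathcal D:\|w\|_\infty<1\},$$
and some $h\in V$ satisfies
$$\langle Fh-F0,h\rangle<0.\tag{8}$$

**Claim 1.** *For every $x_0\in\Omega$ there are $u',u'+h'\in V$ such that $h'$ vanishes near $x_0$ and $q_F(u',u'+h')<0$.*

Put $K=\operatorname{supp}h$, and let $X$ be the space of test functions supported in $K$, with the $H^k$ norm.

Assume first Condition 3.2. Then $F$ is $L$-Lipschitz, as a map into $X^*$, on the convex set
$$C'=\{w\in V\cap X:\|w\|_{C^l}\le\|h\|_{C^l}+1\}.$$
By Lemma 2.2 and (8), there is $\tilde h\in X$, vanishing near $x_0$, for which the right side of (6) with $u=0$ is negative. For large $N$ we have $[0,h]+\tilde h/N\subset C'$. Lemma 2.3 gives the claim with $u'=y$ and $h'=\tilde h/N$. This argument has not used quasimonotonicity.

Assume now Condition 3.1. We apply the same argument to an average of $F$. Let $\Pi$ be the space of $\mathbb R^m$-valued polynomials of degree at most $k$, and let $\zeta$ be a cutoff in $\Omega$ equal to $1$ near $K$. Fix $0<\delta<1-\|h\|_\infty$. Choose a smooth probability density $\omega$ on $\Pi$, with compact support so close to $0$ that
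$$\|\zeta\pi\|_\infty<\delta,\qquad q_F(\zeta\pi,\zeta\pi+h)<0\qquad(\pi\in\operatorname{supp}\omega).$$
For $w\in(1-\delta)V$ define $\bar Fw=\int_\Pi F(w+\zeta\pi)\,\omega(\pi)\,d\pi$. Then $q_{\bar F}(0,h)<0$.

Let $\pi_{x,\xi}\in\Pi$ be the polynomial whose jet at $x$ is $\xi$. For $x\in K$, the coefficient of $\bar F$ is
$$\bar a(x,\xi)=\int_\Pi a(x,\xi+J\pi(x))\,\omega(\pi)\,d\pi=\int_\Pi a(x,J\pi(x))\,\omega(\pi-\pi_{x,\xi})\,d\pi .$$
It is Lipschitz in $\xi$ on bounded sets, uniformly in $x\in K$. The preceding argument therefore applies to $\bar F$ on $(1-\delta)V$, with $l=k$. It gives $y,y+h'\in(1-\delta)V$ with $h'=0$ near $x_0$ and $q_{\bar F}(y,y+h')<0$. This number is the average of $q_F(y+\zeta\pi,y+\zeta\pi+h')$. Hence $u'=y+\zeta\pi$ has the required property for some $\pi\in\operatorname{supp}\omega$.

**Claim 2.** *Each $x_0\in\Omega$ lies in an open ball $B\Subset\Omega$ for which there is a constant $M$ such that, for all $w\in V$ and $z\in\mathcal D(B)$,*
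$$q_F(w,w+z)\ge0\quad\text{if }w+z\in V,\tag{9}$$
$$|\langle Fw,z\rangle|\le\frac{M\|z\|_\infty}{1-\|w\|_\infty}.\tag{10}$$

Take $u',h'$ from Claim 1. The function $\phi(s)=\langle F(u'+sh'),h'\rangle$ satisfies $\phi(1)<\phi(0)$. Choose $B\ni x_0$ and a cutoff $0\le\chi\le1$ that equals $1$ on $B$ and has support disjoint from $\operatorname{supp}h'$.

Given $w$ and $z$, let $I=\{t:w+tz\in V\}$. For $(s,t)\in[0,1]\times I$, the function
$$U(s,t)=(1-\chi)(u'+sh')+\chi(w+tz)=(1-\chi)u'+\chi w+sh'+tz$$
belongs to $V$. It equals $u'+sh'$ near $\operatorname{supp}h'$, and it equals $w+tz$ on $B$. By locality, the map (4) in the directions $h',z$ is $(\phi(s),g(t))$, where $g(t)=\langle F(w+tz),z\rangle$.

Apply Lemma 2.1, noting that $\phi$ does not depend on $w$ or $z$. The monotonicity of $g$ gives (9). Since $[-r,r]\subset I$ whenever $r\|z\|_\infty<1-\|w\|_\infty$, the bound on $g(0)$ gives (10).

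**Claim 3.** *If $B$ is as in Claim 2 and $\psi\in C_c^\infty(B)$ is scalar with $0\le\psi\le1$, then $\langle Fh-F0,\psi h\rangle\ge0$.*

Put $M_1=M/(1-\|h\|_\infty)$. Let $w\in\mathcal D$ satisfy $\|w\|_\infty\le\|h\|_\infty$. By (10) and the Riesz representation theorem, the restriction of $Fw$ to $B$ is a vector measure with total variation $|Fw|(B)\le M_1$. This bound does not depend on the derivatives of $w$.

Choose a smooth $\eta:\mathbb R\to[0,1]$ with $\eta=0$ on $(-\infty,\frac13]$ and $\eta=1$ on $[\frac23,\infty)$. Choose a smooth $1$-periodic $\sigma:\mathbb R\to[0,1]$ that agrees with $\eta$ on $(\frac14,\frac34)$. For $N\ge1$ and $0\le i<N$, define
$$\psi_i=\eta(N\psi-i),\qquad w_N=\sigma(N\psi)h,\qquad G_i=\{x\in B:\tfrac14<N\psi(x)-i<\tfrac34\}.$$
The sets $G_i$ are open and pairwise disjoint, and $\psi_ih\in\mathcal D(B)$. For each $i$, the ball $B$ is covered by three open sets:

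- the set where $N\psi-i<\frac13$, on which $\psi_ih=0$;
- the set where $N\psi-i>\frac23$, on which $\psi_ih=h$ and so $F(\psi_ih)=Fh$;
- the set $G_i$, on which $\psi_ih=w_N$ and so $F(\psi_ih)=Fw_N$.

It follows that
$$|\langle F(\psi_ih)-Fh,\psi_ih\rangle|\le|Fw_N|(G_i)+|Fh|(G_i).$$
The same function $w_N$ occurs for every $i$, so the right sides sum to at most $2M_1$. By (9), $\langle F(\psi_ih)-F0,\psi_ih\rangle\ge0$. Averaging over $i$ gives
$$\Big\langle Fh-F0,\ \frac1N\sum_{i=0}^{N-1}\psi_ih\Big\rangle\ge-\frac{2M_1}{N}.$$
Finally, $|N^{-1}\sum_i\psi_i-\psi|\le1/N$, and $Fh-F0$ is a finite measure on $B$. Letting $N\to\infty$ proves Claim 3.

Cover $\operatorname{supp}h$ by finitely many balls from Claim 2, and sum Claim 3 over a subordinate partition of unity. The result is $\langle Fh-F0,h\rangle\ge0$, contrary to (8). ∎

We pass to the Hilbert space setting of [1].

**Theorem 3.2.** *Let $d\ge2k$, and let $C\subset H_0^k$ be convex and of obstacle type. Every local, Lipschitz, quasimonotone operator $F:C\to H^k_0$ is monotone.*

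*Proof.* Suppose that $q_F(u,v)<0$, and put $h=v-u$. Choose $\tilde h\in\mathcal D$ so close to $h$ that the right side of (6) is negative. Take an open set $\Omega'\Subset\Omega$ containing $\operatorname{supp}\tilde h$. Moving $u$ and $v$ slightly towards the corresponding point $u_0$ preserves this strict inequality and gives (7).

For large $N$, Lemma 2.3 provides $y\in[u,v]$ with $q_F(y,y+\tilde h/N)<0$ and $\|\tilde h/N\|_\infty<\varepsilon$. Consider $w\mapsto F(y+\varepsilon w)$ on $\{w\in\mathcal D(\Omega'):\|w\|_\infty<1\}$. This operator satisfies Condition 3.2, is quasimonotone, and is not monotone. This contradicts Theorem 3.1. ∎

**Remark 3.1.** Natural boundary conditions are included. For a bounded Lipschitz domain $G$, take $\Omega=\mathbb R^d$ and compose with the restriction map, which sends $H^k_0(\mathbb R^d)$ onto $H^k(G)$. Theorem 3.2 then applies to Lipschitz operators given by local integrals over $G$ and $\partial G$. It suffices that the convex feasible set contain $u_0+w$ for some $u_0$ and all $w\in C^\infty(\overline G)$ of small supremum norm. This covers Neumann, Robin and Signorini conditions.

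**Theorem 3.3.** *Let $d<2k$. Then Theorems 3.1 and 3.2 both fail, with $C$ the whole space. More precisely:*

1. *There is a local, Lipschitz, pseudomonotone operator on $H^k_0$ that is not monotone.*
2. *Let $m=1$, and let $B\Subset\Omega$ be a ball. There is a real-analytic integrand $\mathcal W$, uniformly convex in the derivative variables, such that the derivative of $u\mapsto\int_B\mathcal W(Ju)\,dx$ is pseudomonotone on $\mathcal D$ but not monotone.*

*Proof.* (1) Point evaluation is continuous on $H_0^k$. Fix $x_0\in\Omega$ and take $\langle Fu,v\rangle=(2+\sin u_1(x_0))\,v_1(x_0)$.

(2) Let $\nu$ be normalized Lebesgue measure on $B$. Since $2k>d$, the Sobolev and Poincaré inequalities provide $\kappa>0$ such that
$$(\operatorname{osc}_Bv)^2\le\frac{\kappa}{25}\int\sum_{1\le|\alpha|\le k}(D^\alpha v)^2\,d\nu .$$
Put $[u,v]=uv+\kappa\sum_{1\le|\alpha|\le k}D^\alpha u\,D^\alpha v$ and $W=e^{[u,u]/2}\ge1$. The derivative of $\int(W-u^2+16u)\,d\nu$ is
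$$\langle Fu,v\rangle=\int\big(W[u,v]-2uv+16v\big)\,d\nu,$$
and it satisfies Condition 3.1. Furthermore,
$$\frac{d}{dt}\Big|_{t=0}\langle F(u+tv),v\rangle=R^2-2\int v^2d\nu,\qquad R^2=\int W\big([v,v]+[u,v]^2\big)\,d\nu .$$
For $u=0$ and $v=1$ on $B$, this derivative equals $-1$. Thus $F$ is not monotone.

By Lemma 2.4, it remains to show that $\langle Fu,v\rangle\ne0$ whenever $v\not\equiv0$ on $B$ and $R^2\le2\int v^2d\nu$. Scale $v$ so that $R=1$. Then $\sup_B|v|\ge1/\sqrt2$ and $\operatorname{osc}_Bv\le1/5$. After changing the sign of $v$ if necessary, $v\ge1/2$ on $B$. From $\int Wv^2d\nu\le1$ we obtain
$$\int W\,d\nu\le4,\qquad\int v^2d\nu\le1,\qquad\int u^2d\nu\le2\int(W-1)\,d\nu\le6 .$$
The Cauchy–Schwarz inequality now gives $\langle Fu,v\rangle\ge-2-2\sqrt6+8>0$. ∎

**Remark 3.2.** A differentiable function with convex sublevel sets has a quasimonotone derivative, and conversely [10]. Consider an integral functional of $Ju$ whose derivative satisfies Condition 3.1, on a convex set of obstacle type in $\mathcal D$. If $d\ge2k$ and its sublevel sets are convex, then the functional itself is convex. For $d<2k$ this implication is false.

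### 3.2. Elliptic operators and constraints on derivatives

In this subsection $\Omega$ is bounded, $d$ is arbitrary, $H$ is a closed subspace of $H^k(\Omega)$, and $C\subset H$ is convex.

**Condition 3.3.** The operator $F:C\to H$ has the form $F=A+T$, where the following hold.

- $\langle Au,v\rangle=\int_\Omega a(x,Ju)\cdot Jv\,dx$, where $a$ is measurable in $x$, $L$-Lipschitz in $\xi$, and $a(\cdot,0)\in L^2$.
- There are $c,c'>0$ such that $\langle Au,u\rangle\ge c\|u\|^2-c'(1+\|Ju\|_{L^1}^2)$ for all $u\in H$.
- If $u_j\rightharpoonup u$ with $u_j,u\in C$, then $Tu_j\to Tu$ in norm.

For $H=H^k_0$ and $k\ge1$, the second requirement follows from the usual Gårding inequality by Ehrling's lemma. The term $T$ may be nonlocal, and $A$ need not be weakly continuous.

**Theorem 3.4.** *Assume Condition 3.3. Suppose that $C$ contains a concentrating sequence, that is, a sequence $u_j$ with*
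$$\|u_j\|\to\infty,\qquad \|Ju_j\|_{L^1}/\|u_j\|\to0 .$$
*If $F$ is quasimonotone on $C$, then it is monotone on $C$.*

*Proof.* Put $e_j=u_j/\|u_j\|$. The functions $|Je_j|$ are bounded in $L^2$ and tend to zero in $L^1$, so they tend weakly to zero in $L^2$. In particular $e_j\rightharpoonup0$.

The functions $t\mapsto\langle A(te_j),e_j\rangle$ are $L$-Lipschitz and bounded at $t=0$. Along a subsequence they converge pointwise to a Lipschitz function $g$. Condition 3.3 gives $tg(t)\ge ct^2-c'$.

For $u\in C$ and $t\ge0$, the point
$$U_j(u,t)=u+\frac{t}{\|u_j\|}(u_j-u)=u+te_j+o(1)$$
lies in $C$ for large $j$ and converges weakly to $u$. For each $w\in H$,
$$|\langle A(u+te_j)-Au,w\rangle|\le Lt\int|Je_j||Jw|\to0,$$
$$|\langle A(u+te_j)-A(te_j),e_j\rangle|\le L\int|Ju||Je_j|\to0 .$$
Also $TU_j(u,t)\to Tu$. Hence $FU_j(u,t)$ is bounded, and
$$\langle FU_j(u,t),w+se_j\rangle\to\langle Fu,w\rangle+sg(t)\qquad(w\in H,\ s\in\mathbb R).$$
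Pass to the limit in (3) for the pairs $U_j(u,t)$, $U_j(v,t')$. We find that $(u,t)\mapsto(Fu,g(t))$ is quasimonotone on $C\times[0,\infty)$.

Suppose that $q_F(u,v)<0$. Apply Lemma 2.1 to $\phi(s)=\langle F(u+s(v-u)),v-u\rangle$ and to $g(t+\cdot)$ on $[-t,t]$. It gives $tg(t)\le M$ for all $t>0$, which contradicts $tg(t)\ge ct^2-c'$. ∎

No Slater condition was needed. For example, with $k=0$ the theorem applies to the set of probability densities in $L^2(\Omega)$.

For pointwise constraints we obtain an exact criterion. Let $D^iu$ be the tensor of derivatives of order $i$. Let $K_0,\dots,K_k$ be closed convex sets containing $0$ in the corresponding tensor spaces, and put
$$C=\{u\in H_0^k:\ D^iu(x)\in K_i\ \text{a.e.},\ 0\le i\le k\}.\tag{11}$$
The sets $K_i$ may have empty interior. Constant obstacles, bounds on the gradient, strain or curl, and incompressibility all have this form.

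**Theorem 3.5.** *Let $\Omega$ be bounded, $k\ge1$, $H=H_0^k$, and let $C\ne\{0\}$ be given by (11). The following are equivalent.*

1. *The set $C$ is bounded in $H_0^k$.*
2. *Some operator satisfying Condition 3.3 is quasimonotone but not monotone on $C$.*
3. *There are a continuous symmetric matrix field $\rho$ on $\overline\Omega$ and $f\in L^2$ such that*
$$Fu=(-\Delta)^ku-\rho u-f$$
*is pseudomonotone but not monotone on $C$, has no zero in $C$, and satisfies $S_D\neq\emptyset$.*

*Proof.* (3)⇒(2). Take $A=(-\Delta)^k$ and $Tu=-\rho u-f$. Condition 3.3 follows from the Poincaré inequality and Rellich's theorem.

(2)⇒(1). Suppose that $C$ is unbounded. By the Poincaré inequality there are $v_j\in C$ with $\|D^kv_j\|_{L^2}\to\infty$. Extend them by zero, fix $x_0\in\Omega$, and put
$$r_j=\|D^kv_j\|_{L^2}^{-1/d},\qquad u_j(x)=r_j^k\,v_j\big((x-x_0)/r_j\big).$$
For large $j$ we have $x_0+r_j\overline\Omega\subset\Omega$ and $D^iu_j\in r_j^{k-i}K_i\subset K_i$ almost everywhere. Thus $u_j\in C$. Moreover,
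$$\|D^ku_j\|_{L^2}=\|D^kv_j\|_{L^2}^{1/2}\to\infty,\qquad \|Ju_j\|_{L^1}\le(r_j^d|\Omega|)^{1/2}\|u_j\|.$$
So $u_j$ is a concentrating sequence, and Theorem 3.4 excludes (2).

(1)⇒(3). Let $Y$ be the closed linear span of $C$. Give it the equivalent inner product $(u,v)_k=\int D^ku\cdot D^kv$, with norm $|\cdot|_k$.

We first find a weight whose top eigenvalue on $Y$ is simple. On the separable Banach space of continuous symmetric matrix fields on $\overline\Omega$, define
$$\Lambda(\rho)=\max\Big\{\int\rho v\cdot v:\ v\in Y,\ |v|_k\le1\Big\}.$$
This function is continuous and convex, and it is positive at the identity matrix. By Mazur's theorem [14], a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set. Choose such a point $\rho$ with $\Lambda(\rho)>0$.

The number $\Lambda(\rho)$ is the top eigenvalue of the compact self-adjoint operator on $Y$ defined by $\int\rho u\cdot v$. Each corresponding unit eigenvector $v$ gives a subgradient $v\otimes v$ of $\Lambda$ at $\rho$. All these tensors therefore agree almost everywhere. Two orthonormal eigenvectors $v_1,v_2$ would satisfy
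$$v_1\otimes v_1=v_2\otimes v_2=\tfrac12(v_1+v_2)\otimes(v_1+v_2).$$
The first equality gives $v_2(x)=\pm v_1(x)$, and the second then gives $v_1(x)=0$ almost everywhere. This is impossible, so the eigenvalue is simple.

Let $e$ be its unit eigenvector. Rescale $\rho$ so that the top eigenvalue is $1+\delta>1$ and the rest of the spectrum is at most $1-\gamma$ for some $\gamma>0$. The form $b(u,v)=(u,v)_k-\int\rho u\cdot v$ then satisfies
$$b(e,e)=-\delta,\qquad b(v,v)\ge\gamma|v|_k^2-(\gamma+\delta)(e,v)_k^2\quad(v\in Y).\tag{12}$$
Set $f=M\rho e/(1+\delta)$, with $M>0$ to be chosen. Then
$$\langle Fu,v\rangle=b(u,v)-M(e,v)_k\qquad(u\in C,\ v\in Y).$$
Since $C$ is bounded, $R=\sup\{|b(u,v)|:u\in C,\ v\in Y,\ |v|_k\le1\}$ is finite. Take $M>R\sqrt{1+\delta/\gamma}$.

Suppose that $u\in C$, $v\in Y$, $|v|_k=1$ and $\langle Fu,v\rangle=0$. Then $|(e,v)_k|\le R/M$, so $b(v,v)>0$ by (12). By Lemma 2.4, $F$ is pseudomonotone on $C$. It has no zero there, because $\langle Fu,e\rangle\le R-M<0$.

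If $F$ were monotone on $C$, then $b(v,v)\ge0$ on $\mathbb R_+(C-C)$. This set is dense in $Y$, which contradicts $b(e,e)<0$.

Finally, $\frac12b(u,u)-\int f\cdot u$ is weakly lower semicontinuous on the weakly compact set $C$, so it has a minimizer there. The minimizer belongs to $S$, and $S\subset S_D$ by pseudomonotonicity. ∎

**Remark 3.3.**

1. The operators in Theorem 3.5(3) are affine and continuous, hence Lipschitz and sequentially weakly continuous. They provide nonmonotone differential problems to which the convergence theorem of [1] applies. One admissible set is that of elastoplastic torsion, $\{u\in H_0^1:|\nabla u|\le1\}$.
2. The same set shows that Theorem 3.2 fails if the supremum norm in Definition 2.2 is replaced by the $C^1$ norm.
3. Locality cannot be dropped from Theorem 3.2. The familiar map $u\mapsto u/(1+\|u\|^2)$ is Lipschitz and pseudomonotone, but not monotone.

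### 3.3. Strong convergence

We return to the method of [1], run without a stopping test.

**Algorithm 3.1** ([1]). Choose $x_0,x_1\in H$, $\tau_1>0$, $\mu\in(0,1)$ and $\lambda\in(0,\frac12]$. Let $\gamma_n\ge0$ be summable, and let $\theta_n\in(0,1)$ satisfy $\theta_n\to1$ and $\sum(1-\theta_n)=\infty$. Choose $\alpha_n\ge0$ so that $\alpha_n\|x_n-x_{n-1}\|=o(1-\theta_n)$. Compute
$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\quad y_n=P_C(w_n-\tau_nFw_n),\quad z_n=P_C(w_n-\tau_nFy_n),$$
$$x_{n+1}=(1-\lambda)\theta_nx_n+\lambda z_n,\qquad\tau_{n+1}=\min\Big\{\frac{\mu\|w_n-y_n\|}{\|Fw_n-Fy_n\|},\ \tau_n+\gamma_n\Big\}.$$
Here $P_C$ is the metric projection, and the fraction is read as $+\infty$ if its denominator vanishes.

**Corollary 3.1.** *Let $C$ be closed and convex. Let $F:H\to H$ be Lipschitz on $H$ and quasimonotone on $C$, with $S\neq\emptyset$. Suppose that $C$ and $F|_C$ satisfy the hypotheses of Theorem 3.2 or of Theorem 3.4. Then $S=S_D$, and Algorithm 3.1 converges strongly to the element of $S$ with least norm.*

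*Proof.* The operator is monotone on $C$, so $S=S_D$ is closed and convex. The remaining argument is standard. Put $x^*=P_S0$ and $r_n=\|w_n-y_n\|^2+\|z_n-y_n\|^2$.

If $L$ is a Lipschitz constant of $F$, then $\min\{\tau_1,\mu/L\}\le\tau_{n+1}\le\tau_n+\gamma_n$. Thus $\tau_n$ has a positive limit. The extragradient estimate [1, (14)] uses only the step size rule and $x^*\in S_D$. It states that
$$\|z_n-x^*\|^2\le\|w_n-x^*\|^2-(1-\mu\tau_n/\tau_{n+1})\,r_n .$$
For large $n$, the factor multiplying $r_n$ is at least $c=(1-\mu)/2$.

Put $\beta_n=(1-\lambda)(1-\theta_n)$ and $\lambda_n=\lambda/(1-\beta_n)\in(0,1)$. Then
$$x_{n+1}=(1-\beta_n)\big((1-\lambda_n)x_n+\lambda_nz_n\big),\qquad\|w_n-x_n\|=o(\beta_n).$$
Hence $\|x_{n+1}-x^*\|\le(1-\beta_n)\|x_n-x^*\|+\beta_n(\|x^*\|+o(1))$, and $x_n$ is bounded.

Let $a_n=\|x_n-x^*\|^2$. Use convexity of the squared norm and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$. For large $n$ they give
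$$a_{n+1}\le(1-\beta_n)a_n+\beta_nb_n-\lambda c\,r_n,\qquad b_n=2\langle x^*,x^*-x_{n+1}\rangle+o(1).$$

Consider a subsequence along which $\liminf(a_{n+1}-a_n)\ge0$. Along it $r_n\to0$, and therefore $x_{n+1}-y_n\to0$. For $y\in C$, monotonicity and the projection inequality give
$$\langle Fy,y-y_n\rangle\ge\langle Fy_n,y-y_n\rangle\ge\Big\langle Fy_n-Fw_n+\frac{w_n-y_n}{\tau_n},\ y-y_n\Big\rangle\to0 .$$
So every weak cluster point of $x_{n+1}$ along the subsequence lies in $S_D=S$. Since $x^*=P_S0$, it follows that $\limsup b_n\le0$ along the subsequence. Lemma 2.5 gives $a_n\to0$. ∎

## 4. Conclusions

On convex sets of obstacle type, quasimonotonicity and monotonicity coincide for the local operators of order $2k$ considered here exactly when $d\ge2k$. For elliptic operators satisfying Condition 3.3 and nontrivial feasible sets of the form (11), they coincide exactly when the set is unbounded. In the rigid cases with Lipschitz $F$ and $S\ne\emptyset$, the algorithm of [1] needs neither weak continuity nor the absence of zeros, and its limit has least norm among all solutions of (1). Every nontrivial bounded set of the form (11), such as the set of elastoplastic torsion, carries differential problems for which the quasimonotone theory is strictly more general.

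We have not classified all the exceptional operators for $d<2k$, nor treated degenerate operators under constraints on derivatives.
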